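# A Deterministic Threshold Mechanism That Gives Every Informed Party Its Lower Quota

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a mechanism by which any number $k$ of parties set the election rules of single-member districts before the vote. The map is arbitrary, nothing is random, and each district is decided by a monotone rule that looks only at its own ballots. Call the sum of a party's district vote shares its quota. A party that correctly forecasts the district results wins at least its quota rounded down, and falls short of its quota by at most $1-1/k$ seats, whatever the other parties do. This bound is optimal. When the vote is common knowledge, truthful forecasting is an equilibrium. If, in addition, everyone votes and every equal partition is a legal map, a version of the mechanism that also chooses the map holds only plurality elections in this equilibrium. Neither plurality elections alone nor deterministic handicaps can provide the guarantee for all $k$.

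## 1 Introduction

Single-member districts give each voter a local representative, but they promise little about the legislature as a whole. A party can lose most of its representation to a gerrymander, and it can also lose it to geography. In several Massachusetts elections, Republicans won roughly a third of the vote, spread so evenly that no valid map would have given them any of the nine congressional seats [8]. No procedure for drawing lines can repair this.

Tucker-Foltz [20] proposed letting the parties compete over the election rule as well. One party draws the map, the other chooses the level of support needed to win a district, and districts where nobody exceeds that level are awarded by coin flip. Equilibrium outcomes are proportional in expectation, up to rounding. The result assumes two risk-neutral parties, full turnout, known preferences, and complete freedom to sort voters into districts. That paper closes by asking how to reduce the randomness and how to handle restricted maps, abstention, and more parties.

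This paper shows that threshold elections need no randomness at all, for any map and any number of parties. Each party submits a forecast of the vote, and the mechanism then announces a rule for each district. If a party's forecast is right, it wins at least its proportional number of seats rounded down, even if all the other parties lie in concert. This is the *lower quota* standard of apportionment theory [4]. Here proportionality refers to a party's average district vote share, which is its statewide share when districts have equal turnout. The worst-case shortfall is the same as that of an optimal authority that hands out seats after seeing every ballot.

The difficulty is that the mechanism does not know whose forecast is right. One set of rules must deliver every party's quota under that party's own forecast, and no rule may punish a candidate for gaining votes. The main technical result gives a submodular condition under which one monotone rule can honor many conflicting forecasts. It reduces the whole problem to bipartite matching.

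There is a price. Thresholds vary by party and district, and a district may elect a candidate who did not come first. Both features are unavoidable on arbitrary maps: if all districts vote alike, any common deterministic rule gives one party every seat.

### 1.1 Related literature

One line of work keeps plurality elections and designs a game for drawing the map. It includes the two-party protocols of Landau, Reid, and Yershov [10], Pegden, Procaccia, and Yu [16], Mixon and Villar [13], and Bierbrauer and Polborn [6]. The closest result is that of Benadè, Procaccia, and Tucker-Foltz [5]. For two parties and a state that can be divided like a cake, they find a map that meets the *geometric target* of Landau and Su [11] for each party according to its own data. This target is the average of the party's best and worst seat counts, rounded down. The idea of honoring each party's own data is taken from their paper. Their target reflects what plurality elections can achieve, so it can be zero for a large minority.

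A second line of work changes the election. Fair Majority Voting [3] and the cutoff rules of Aybas, Celebi, and Dutt [2] can reach proportionality by letting a district's winner depend on ballots cast elsewhere. A candidate then does not know in advance what it takes to win, and can be unseated by a change in another district. Lottery voting [1] draws one ballot per district. It is local, but it is proportional only in expectation, as is the mechanism of [20]. To the best of my knowledge, no earlier mechanism guarantees informed parties their lower quota on arbitrary maps using local, deterministic, monotone rules.

The construction uses lattice comparative statics in the style of Topkis [19] and the translation submodularity of discrete convex analysis [14]. The ratings of Section 3.1 were suggested by node potentials in polymatroidal network flows [12].

### 1.2 Outline of paper

Section 2 gives the model, the mechanism, the main results, and an example. Section 3 proves the guarantee, derives its consequences for equilibria, and shows that simpler elections do not suffice. Section 4 treats uncertain swings, rounding, and turnout.

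## 2 Threshold Elections Without Randomness

### 2.1 Setting

There are $D$ districts and a set $N=\{1,\dots,k\}$ of parties, with $k\ge2$. A *result* in a district is a vector $x$ of shares of the votes cast, so $x_l\ge0$ and $\sum_l x_l=1$. Write
$$y\succeq_i x\quad\text{if } y_l\le x_l \text{ for all } l\ne i.$$
A *rule* selects one winner at every result. It is *admissible* if it never elects a party with no votes and it is *monotone*: if it elects $i$ at $x$, it elects $i$ at every $y\succeq_i x$. Thus a winner is never hurt by converting a voter or by turning out another supporter. Plurality, with ties going to the lowest index, is admissible.

A *profile* $X=(x^1,\dots,x^D)$ lists the results in all districts. The *quota* of party $i$ is $q_i(X)=\sum_d x_i^d$. The *entitlement* $a_X(S)$ of a set $S$ of parties is the largest integer that is at most
$$\sum_{i\in S}q_i(X)+\frac{|S|}{k},$$
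where "at most" is replaced by "less than" if $k\in S$. This exception only breaks ties in rounding. Write $a_X(i)$ for $a_X(\{i\})$. The definition immediately gives
$$a_X(i)\ge\lfloor q_i(X)\rfloor,\qquad a_X(i)\ge q_i(X)-\left(1-\tfrac1k\right),\tag{1}$$
$$\sum_{i\in S}a_X(i)\le a_X(S),\qquad a_X(S)+a_X(N\setminus S)=D.\tag{2}$$
With two parties, the entitlement is the quota rounded to the nearest integer.

A *mechanism* is a game that the parties play before the election. It has no access to the vote, and its outcome is a rule for each district. Voters are not strategic, and a party's utility is its number of seats. A party can *guarantee* a number of seats at $X$ if it has a strategy that wins at least that many when the vote is $X$, against all strategies of the others.

The map is fixed and turnout is arbitrary, except in the *redistricting setting*. There, as in [20], there are $Dn$ voters who all vote, and the mechanism also selects a map. The map comes from an arbitrary nonempty family of *legal* partitions into $D$ districts of $n$ voters. Each quota is then $D$ times the party's statewide share, so quotas and entitlements do not depend on the map.

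### 2.2 Statement of main results

Each party will forecast the entire profile. Within one district, let $P_i$ be the result forecast by party $i$, with coordinates $P_{il}$. Call $p_i=P_{ii}$ the *claim* of party $i$. For a nonempty set $S$ of parties, define
$$g(S)=\sum_{i\in S}p_i+\sum_{l\notin S}\max_{i\in S}P_{il}.$$
Note that $g(\{i\})=1$. The *forecast mechanism* has four steps. Any choices left open are made by a fixed deterministic procedure.

1. Each party $i$ submits a forecast profile $X_i$. Parties that submit the same message form a *camp*.
2. In each district, every party with a positive claim starts in a *bloc* by itself. As long as some union $U$ of two or more blocs has $g(U)\le1$, those blocs are merged.
3. In each district, at most one member of each bloc is *protected*. Each party and each camp must receive at least as many protections as its entitlement under its own forecast.
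4. Each district holds an election. A protected party's threshold is its claim, and every other party's threshold is $1$.
   - If no party reaches its threshold, the plurality winner is elected.
   - Otherwise one of the parties that reach their thresholds is elected. The choice among them is made by the *rating rule* of Section 3.1.

**Theorem 1.** *For every $k\ge2$ and every map, the forecast mechanism is well defined and deterministic, and all its rules are admissible. Let $X$ be the actual vote.*

*(a) A party $i$ that submits $X$ wins at least $a_X(i)$ seats, whatever the others submit. In particular, it wins at least $\lfloor q_i(X)\rfloor$ seats and at least $q_i(X)-(1-1/k)$ seats.*

*(b) More generally, party $i$ wins at least $a_{X_i}(i)-b$ seats, where $b$ is the number of districts in which some rival's share exceeds $i$'s forecast of it.*

*(c) A camp $C$ whose forecast is $X$ wins at least $a_X(C)$ seats in total.*

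*For rational inputs, the rules can be constructed and evaluated in polynomial time. If $D\ge k-1$, no way of assigning seats, even with knowledge of $X$, can replace $1-1/k$ by a smaller constant.*

In the redistricting setting, parties report the preference of every voter. If the reports are not all equal, steps 2–4 are run on a default legal map. If they are all equal, the mechanism chooses a legal map and assigns each district to a party with reported votes there, so that every party receives its reported entitlement. It does so with as few districts as possible assigned against the plurality winner. In each of those districts it protects the assigned party alone, and everywhere else it uses plurality. No claim of computational efficiency is made for this choice of map.

**Theorem 2.** *Suppose the vote is common knowledge among the parties. On a fixed map, and also in the redistricting setting, truthful reporting is a Nash equilibrium. Every Nash equilibrium gives each party at least its entitlement (in expectation, if strategies are mixed).*

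*In the redistricting setting, the truthful equilibrium uses plurality in every district whenever some legal map meets all entitlements under plurality. Such a map always exists if all equal partitions are legal.*

The last result shows that simpler elections cannot give the guarantee. In a *handicap rule*, each party's score is its own nondecreasing function of its own share. The highest score among parties with votes wins, with ties broken by a fixed order. This covers vote multipliers, head starts, and thresholds combined with a priority list.

**Theorem 3.** *(a) In the redistricting setting, let $n=3^k$ and let all equal partitions be legal. In any mechanism, even a randomized one, that always uses plurality, there are voter preferences at which some party has quota $D/3$ but cannot guarantee more than $17D(\ln D)/k$ seats in expectation.*

*(b) On a fixed map with $D=7$ and $k=8$, no deterministic mechanism using only handicap rules lets every party guarantee $\lfloor q_i(X)\rfloor$ at every profile $X$.*

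### 2.3 An example of the mechanism at work

Suppose each of five districts votes $(0.6,0.2,0.2)$. The quotas are $3$, $1$, and $1$, while plurality gives party 1 every seat. With truthful forecasts, each district has a single bloc. Party 1 is protected in three districts, parties 2 and 3 in one each, and the outcome is proportional.

Now let party 1 try for four seats by forecasting $(0.8,0.1,0.1)$ everywhere. The blocs become $\{1\}$ and $\{2,3\}$. Party 1 is indeed protected in four districts, but with a threshold of $0.8$, which it misses. Parties 2 and 3 keep their protections and their seats. The mechanism has promised six seats in a five-seat state. It can do so because each promise depends on its recipient's forecast coming true.

The function $g$ measures which promises are safe to make together. A short calculation shows that $g(\{i,j\})\le1$ exactly when some result $z$ satisfies both $z\succeq_iP_i$ and $z\succeq_jP_j$. In that case, no monotone rule can keep both promises.

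Keeping promises can be delicate when they are compatible. Consider the forecasts
$$P_1=(0.4,0.6,0),\qquad P_2=(0,0.4,0.6),\qquad P_3=(0.6,0,0.4).$$
No blocs merge, so all three parties may be protected, each with threshold $0.4$. At each forecast, two parties reach their thresholds. Party 1 must prevail over 2, party 2 over 3, and party 3 over 1. No priority list does this, but the rating rule does.

## 3 The Guarantee and Its Equilibria

### 3.1 Proof of the main result

We first construct the rule for one district. Fix forecasts $P_1,\dots,P_k$ whose claims are all positive. For an integer vector $s\in\mathbb Z^k$, a party $l$, and $t\in[0,1]$, let
$$M_{l,t}(s)=\max\Big(\{s_l\}\cup\{s_j-1: j\ne l,\ P_{jl}>t\}\Big).$$
For a result $x$, let
$$H_x(s)=\sum_l\int_{x_l}^1M_{l,t}(s)\,dt-\sum_l(1-p_l)s_l.$$
Think of $s_l$ as a rating and of $H_x$ as a cost. The cost rewards high ratings for parties that exceed their claims. It penalizes rating a party more than one point above a rival who fell short of that party's forecast.

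Write $\vee$ and $\wedge$ for coordinatewise maximum and minimum, and $\mathbf 1_A$ for the indicator vector of a set $A$, with $\mathbf 1=\mathbf 1_N$. Each $M=M_{l,t}$ is nondecreasing and satisfies $M(r\vee s)=\max(M(r),M(s))$. Hence $M$ is submodular, and so is $H_x$. Also $M(s+\mathbf 1)=M(s)+1$, so adding $\mathbf 1$ changes $H_x$ by a constant. Applying submodularity to $r$ and $s+\lambda\mathbf 1$ therefore gives, for every integer $\lambda$,
$$H_x\big(r\wedge(s+\lambda\mathbf 1)\big)+H_x\big((r-\lambda\mathbf 1)\vee s\big)\le H_x(r)+H_x(s).\tag{3}$$

By the case $\lambda=0$, the minimizers of $H_x$ on $Q=\{0,1,\dots,k\}^k$ are closed under $\vee$. Let $s(x)$ be the greatest minimizer. The **rating rule** elects the party with the highest rating $s_i(x)$. Ties go to the larger vote share, and then to the lower index.

**Lemma 1.** *Suppose all claims are positive.*

*(a) If $x_j<p_j$ for all $j$, the rating rule elects the plurality winner at $x$. Otherwise it elects a party $i$ with $x_i\ge p_i$.*

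*(b) The rating rule is admissible.*

*(c) If $g(S)>1$ whenever $|S|\ge2$, the rating rule elects $i$ at $P_i$, for every $i$.*

*Proof.* (a) Let $s=s(x)$. Suppose $s\ne0$, and let $i$ be the winner. Since $s_i$ is the highest rating, lowering it by one lowers every $M_{i,t}$ by one and raises no other $M_{l,t}$. Hence
$$0\le H_x(s-\mathbf 1_{\{i\}})-H_x(s)\le-(1-x_i)+(1-p_i)=x_i-p_i.$$
If $s=0$, the plurality winner is elected. As $0$ is the greatest minimizer, we then have $0<H_x(\mathbf 1_{\{j\}})-H_x(0)=p_j-x_j$ for every $j$.

(b) By (a), the winner has a positive share. For monotonicity, let $i$ win at $x$, and let $y\succeq_i x$. Put $s=s(x)$ and $r=s(y)$. Define
$$G(u)=H_y(u)-H_x(u)=\sum_{l\ne i}\int_{y_l}^{x_l}M_{l,t}(u)\,dt-\int_{x_i}^{y_i}M_{i,t}(u)\,dt.$$
If $i\notin A$, then $M_{i,t}(s+\mathbf 1_A)=s_i=M_{i,t}(s)$, because $s_i$ is the highest rating. The other integrands are nondecreasing in $u$, so
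$$G(s+\mathbf 1_A)\ge G(s)\quad\text{if } i\notin A.\tag{4}$$
Since $\sum_{l\ne i}(x_l-y_l)=y_i-x_i$, adding $\mathbf 1$ does not change $G$. Applying (4) to the complement of $A$ thus gives
$$G(s-\mathbf 1_A)\ge G(s)\quad\text{if } i\in A.\tag{5}$$
Let $\mu=\max_j(r_j-s_j)$. We claim that $r_i-s_i=\mu$.

First suppose $\mu\ge1$, and let $A=\{j:r_j-s_j=\mu\}$. Inequality (3) with $\lambda=\mu-1$ reads
$$H_y(r-\mathbf 1_A)+H_y(s+\mathbf 1_A)\le H_y(r)+H_y(s).$$
All four vectors lie in $Q$, and $r$ minimizes $H_y$. Hence $H_y(s+\mathbf 1_A)\le H_y(s)$. If $i\notin A$, subtracting (4) gives $H_x(s+\mathbf 1_A)\le H_x(s)$. This is impossible, since $s$ is the greatest minimizer of $H_x$. So $i\in A$.

Next suppose $\mu\le0$, and let $A=\{j:r_j<s_j\}$. Inequality (3), with $r$ and $s$ interchanged and $\lambda=1$, reads
$$H_y(r+\mathbf 1_A)+H_y(s-\mathbf 1_A)\le H_y(r)+H_y(s).$$
Again all four vectors lie in $Q$. Suppose $i\in A$. Then $H_y(r+\mathbf 1_A)>H_y(r)$, since $r$ is the greatest minimizer, and so $H_y(s-\mathbf 1_A)<H_y(s)$. Subtracting (5) gives $H_x(s-\mathbf 1_A)<H_x(s)$, which is impossible. Thus $r_i=s_i$ and $\mu=0$. This proves the claim.

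It follows that $r_i-r_j\ge s_i-s_j\ge0$ for every $j$. If $r_i=r_j$ with $j\ne i$, then $s_i=s_j$, so $i$ won the tie against $j$ at $x$. It also wins the tie at $y$, because $y_i\ge x_i$ and $y_j\le x_j$.

(c) Let $x=P_i$ and $s=s(x)$. For $l\ne i$ and $t\ge x_l=P_{il}$, the function $M_{l,t}$ does not involve $s_i$. Raising $s_i$ by one therefore changes $H_x$ by at most $(1-x_i)-(1-p_i)=0$. So the greatest minimizer has $s_i=k$.

Suppose a second party also has rating $k$. The remaining $k-2$ parties leave some rating $h\in\{1,\dots,k-1\}$ unused. Let $T=\{l:s_l>h\}$, so that $|T|\ge2$. Ratings in $T$ are at least $h+1$, and all others are at most $h-1$.

Now lower every rating in $T$ by one. Because of this gap, $M_{l,t}$ falls by one whenever its definition involves a member of $T$. This happens for all $t$ if $l\in T$, and for $t<\max_{j\in T}P_{jl}$ if $l\notin T$. Hence
$$\begin{aligned}
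H_x(s-\mathbf 1_T)-H_x(s)&\le\sum_{l\in T}(x_l-p_l)-\sum_{l\notin T}\max\Big(0,\ \max_{j\in T}P_{jl}-x_l\Big)\\
&\le\sum_lx_l-g(T)=1-g(T)<0.
\end{aligned}$$
This contradicts minimality, so $i$ alone has the highest rating. ∎

Step 4 can now be stated precisely. Replace the forecast of each unprotected party by the result in which that party gets every vote, and use the rating rule. All claims are then positive, and Lemma 1(a) shows that the rule behaves as described in Section 2.2. The next lemma supplies the hypothesis of Lemma 1(c).

**Lemma 2.** *In each district, the claims in any bloc sum to at most $1$. If $S$ consists of two or more parties taken from distinct blocs, then $g(S)>1$.*

*Proof.* Every bloc $B$ has $g(B)\le1$ by construction, which gives the first statement.

Let $R_{il}=P_{il}$ for $i\ne l$, and let $R_{ll}=1$. Then
$$g(S)=\sum_l\max_{i\in S}R_{il}-\sum_{l\in S}(1-p_l),$$
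so $g$ is submodular. In particular, if $g(U)\le1$ and $U$ meets a bloc $B$ in exactly one party $i$, then
$$g(U\cup B)\le g(U)+g(B)-g(\{i\})\le1.$$
Suppose $g(S)\le1$. Starting from $U=S$, add the blocs that meet $S$ one at a time. This produces a union of at least two blocs on which $g\le1$, so step 2 would not have stopped. ∎

**Lemma 3.** *Step 3 can always be carried out. This holds for any partition of the parties into camps such that members of a camp have the same forecast.*

*Proof.* Let $\hat q_i=q_i(X_i)$, the sum of party $i$'s claims over all districts. Write $a(i)$ and $a(C)$ for entitlements under the party's or camp's own forecast. Create $a(i)$ tokens owned by party $i$. For each camp $C$, create $a(C)-\sum_{i\in C}a(i)$ further tokens owned jointly by its members. This number is nonnegative by (2).

A *slot* is a district together with one of its blocs. Join a token to every slot whose bloc contains one of its owners. It suffices to match all tokens to distinct slots, and then protect an owner of the matched token in each such slot.

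We check Hall's condition. Take a nonempty set $Z$ of tokens, and let $I$ be the set of all their owners. Count $a(C)$ for each camp contained in $I$, and $a(i)$ for each remaining member of $I$. This gives
$$|Z|\le\sum_{i\in I}\hat q_i+\frac{|I|}{k},$$
with strict inequality if $k\in I$. If $k\notin I$, then $|I|<k$. In both cases, $|Z|<\sum_{i\in I}\hat q_i+1$.

Every positive claim of a member of $I$ belongs to a slot adjacent to $Z$. By Lemma 2, each slot holds claims totaling at most $1$. So the number $m$ of adjacent slots is at least $\sum_{i\in I}\hat q_i$. Thus $|Z|<m+1$, and since both are integers, $|Z|\le m$. ∎

*Proof of Theorem 1.* The mechanism is well defined by Lemma 3, and its rules are admissible by Lemma 1(b).

Fix a district, and consider $g$ after the forecasts of unprotected parties have been replaced. Let $|S|\ge2$. If every member of $S$ is protected, then $g(S)$ is unchanged, and it exceeds $1$ by Lemma 2. Otherwise $S$ contains a claim equal to $1$ and another positive claim, so again $g(S)>1$. Lemma 1 now shows that

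> a party $i$ protected in a district wins it at every result $x\succeq_iP_i$.

Party $i$ is protected in at least $a_{X_i}(i)$ districts. This proves (b), and (a) follows using (1). For (c), every protection given to a member of $C$ is a win for that member at $X$. A district has only one winner, so these protections lie in distinct districts.

Each merger in step 2 can be found by minimizing $g$ over the unions of blocs that contain a given pair of blocs, for every pair. The ratings are the greatest minimizer of a submodular function on the lattice of sets $\{(l,h):1\le h\le s_l\}$, $s\in Q$. Both tasks take polynomial time by submodular function minimization [17]. Step 3 is a bipartite matching of polynomial size.

Finally, let $k-1$ districts split evenly among all parties, and let the rest vote unanimously for party 1. Every quota has fractional part $1-1/k$, and the quotas rounded up sum to $D+1$. Under any assignment of seats, some party therefore falls short by at least $1-1/k$. ∎

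### 3.2 Equilibria

*Proof of Theorem 2.* First note that the redistricting version is well defined. When all reports agree, Theorem 1 applied to any legal map provides an assignment of the required kind.

Let $a$ denote the true entitlements. In both settings, a truthful party $i$ wins at least $a(i)$ seats. This follows from Theorem 1(a), except when reports in the redistricting setting are unanimous, in which case it holds by construction. Since truthful reporting is always available, every equilibrium gives party $i$ at least $a(i)$.

Now suppose $i$ alone misreports. The other parties form a camp with a correct forecast. By Theorem 1(c) and (2), they win at least $a(N\setminus\{i\})=D-a(i)$ seats. So the deviation yields at most $a(i)$, and truthful reporting is an equilibrium.

If some legal map meets all entitlements under plurality, then by construction the mechanism uses only plurality when all reports are truthful. It remains to find such a map when all equal partitions are legal. Give each party $\lfloor q_i\rfloor$ unanimous districts. If $a(i)=\lfloor q_i\rfloor+1$, put its remaining voters together in one more district. This uses $\sum_ia(i)\le D$ districts. Fill the remaining places arbitrarily.

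A party with such an extra district holds at least a $1-1/k$ share of it, and strictly more if it is party $k$. This is a strict majority, unless $k=2$ and party 1 holds exactly half. In that case party 1 wins the tie. ∎

With two parties the entitlements sum to $D$, so every equilibrium gives each party its quota rounded to the nearest integer. With any number of parties, Theorem 1(c) also limits collusion: the set $L$ of all parties that misreport wins at most $a(L)$ seats in total.

### 3.3 Why simpler elections do not suffice

Both parts of Theorem 3 rest on one observation. Choose a different vote for each party, and let each play a strategy that secures its guarantee at its own vote. The mechanism does not see the vote, so the resulting outcome must meet all of these guarantees at once.

*Proof of Theorem 3.* (a) Label the voters by tuples $(z_0,z_1,\dots,z_k)$, with $z_0\in\{1,\dots,D\}$ and $z_1,\dots,z_k\in\{1,2,3\}$. In scenario $i$, a voter supports party $i$ if $z_i=1$, and otherwise supports party $i+1$ (mod $k$). Party $i$ has quota $D/3$ in this scenario.

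Fix any district, and let $(Z_0,\dots,Z_k)$ be a uniformly random voter in it. This tuple has entropy $k\ln3$. If party $i$ wins the district in scenario $i$, then $\Pr(Z_i=1)\ge\frac12$, so $Z_i$ has entropy at most $\frac32\ln2$. If this happens for $w$ parties, subadditivity of entropy gives
$$k\ln3\le\ln D+(k-w)\ln3+\tfrac32w\ln2.$$
Thus $w\le2\ln D/\ln(9/8)\le17\ln D$. On every map, the seats that the parties win in their own scenarios therefore total at most $17D\ln D$. The same holds in expectation for a random map, so the $k$ guarantees cannot all exceed $17D(\ln D)/k$.

(b) The construction adapts a graph with no independent transversal, as in Szabó and Tardos [18]. Name the parties $1,2,3,4$ and $1',2',3',4'$. For each $i\le4$ there is a district $E_i$ in which both $i$ and $i'$ forecast $\frac13$ for $i$ and $\frac23$ for $i'$. Each of the other three districts sets one pair against another:
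$$\{1,1'\}\text{ against }\{2,2'\},\qquad\{3,3'\}\text{ against }\{4,4'\},\qquad\{1,2\}\text{ against }\{3,4\}.$$
In such a district, each of the four parties forecasts $\frac13$ for itself and $\frac13$ for each opponent. In all remaining districts, a party forecasts no votes for itself. Every party has quota $1$ under its own forecast.

Say that a party is *served* by a district if it wins there under its own forecast. Two opponents agree on both of their shares, so a handicap rule ranks them the same way at both forecasts and cannot serve both. Hence, in each of the last three districts, one pair is entirely unserved.

By symmetry, assume the unserved pair in the third of these districts is $\{1,2\}$, and the unserved pair in the first is $\{1,1'\}$. Then both $1$ and $1'$ must be served by $E_1$. This is impossible, because their forecasts there coincide. ∎

## 4 Extensions

Theorem 1(b) shows that a forecasting error costs at most the seat where it occurs, and that underestimating one's own support is harmless in a protected district as long as no rival beats the forecast. This section considers what more can be asked.

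**Uncertain swings.** A party may want its seats to follow its votes across a whole range of elections. A *swing model* for party $i$ is a finite sequence of profiles in which each profile is $\succeq_i$ the previous one in every district. The swing need not be uniform, and parties may disagree about it. The exact guarantee does not survive in this setting. For two parties, its worst-case cost is logarithmic in $D$.

**Theorem 4.** *(a) On any fixed map, given one swing model per party, there are deterministic admissible rules under which each party $i$ wins at least $q_i(X)-O(k\log(kD))$ seats at every profile $X$ of its own model.*

*(b) For $k=2$ and $D=3^h$ with $h\ge1$, there are swing models for which any deterministic admissible rules leave some party at least $(h+2)/12$ seats below its quota at a profile of its own model.*

*Proof.* (a) We use iterated rounding in the manner of Bohus [7]. For positive weights $w_j$, the rule that elects the party maximizing $x_j/w_j$, with ties going to the lowest index, is admissible. If the weights are independent standard exponential variables, it elects $j$ with probability $x_j$. Identify rules that agree on all profiles of all the models. We obtain finitely many variables $\lambda_{d,f}\ge0$, the probability that district $d$ uses rule $f$, under which expected seats equal quotas.

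For each party and each integer $1,\dots,D$, mark the first profile of its model, if any, at which its quota reaches that integer. Seats never decrease along the model, so considering only marked profiles costs less than one seat. Preserve the $D$ equations $\sum_f\lambda_{d,f}=1$ and the at most $kD$ expected seat counts at marked profiles. A vertex of this polytope has at most $(k+1)D$ nonzero variables.

Suppose $m>0$ variables lie strictly between $0$ and $1$, and freeze the others. The fractional variables involve at most $m/2$ districts. For each party, sort them by the first profile of its model at which $f$ elects it in district $d$, putting last those that never do. Cut each sorted list into consecutive blocks of $4k$ variables, with fewer than $4k$ left over. Move to a vertex of the set of nonnegative solutions that preserve all district sums and all full block sums.

There are at most $m/2+m/4$ equations, so at most $3m/4$ variables remain fractional. A party's expected seat count at one of its profiles is a constant plus a prefix sum of its list, so it changes by less than $4k$. After $O(\log(kD))$ rounds, each district has a single rule.

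(b) Newman and Nikolov [15, Lemma 2 and Corollary 2] construct three orderings $\pi_1,\pi_2,\pi_3$ of $3^h$ elements with the following property. Let $\chi$ be any assignment of signs $\pm1$, let $\chi(I)$ denote its sum over $I$, and let $\sigma$ be the absolute value of its total sum. Then there are prefixes $I_j$ of $\pi_j$, possibly empty, with
$$\chi(I_1)+\chi(I_2)+\chi(I_3)\le-h+2\sigma-2.$$

Take the elements to be the districts. In party 1's model, its share starts at $0$ everywhere. It rises to $\frac12$ one district at a time in the order $\pi_1$, and then to $1$ in the reverse of the order $\pi_2$. In party 2's model, its own share starts at $0$ and rises to $\frac12$ in the reverse of the order $\pi_3$.

Given the rules, let $\chi(d)=1$ if party 1 wins a tie in district $d$, and $\chi(d)=-1$ otherwise. At a profile of either model whose set of tied districts is $I$, party 1's seats minus its quota equal $\chi(I)/2$. For party 2, the difference is $-\chi(I)/2$.

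Let $c$ be the largest shortfall of a party along its own model. Every prefix of $\pi_1$ or $\pi_2$ has sum at least $-2c$, and every suffix of $\pi_3$ has sum at most $2c$. Hence $\sigma\le2c$, and every prefix of $\pi_3$ has sum at least $-4c$. It follows that $-8c\le-h+4c-2$, so $c\ge(h+2)/12$. ∎

**Removing the rounding.** If one public lottery is allowed before the election, fractional seats can be honored too, as in randomized apportionment [9]. Assign each party fractionally to its slots, in amounts equal to its claims. Each slot receives at most $1$, and party $i$ receives $\hat q_i$ in total. The polytope of nonnegative assignments with slot totals at most $1$ and party totals at least $\lfloor\hat q_i\rfloor$ is integral, so this assignment is an average of integral ones. Drawing one of them in place of step 3 gives a party with a correct forecast at least its lower quota always, and at least its exact quota in expectation.

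**Unequal turnout.** Theorem 1 permits any pattern of abstention, and its quota weights all districts equally. On a fixed map, this quota cannot be replaced by $D$ times the share of all ballots cast, even if rules may depend on turnout. Suppose one district casts nearly all of the state's ballots. Let it vote for party 1 in one scenario and for party 2 in another, with the other districts unchanged. Each party would be owed nearly $D$ seats in its own scenario, but local rules give them at most $D+1$ in total.

**Open questions.** The loss in Theorem 1 is below one seat for every $k$, while the bound in Theorem 4(a) grows with $k$. Is that growth necessary? If each party instead holds a probability distribution over profiles, can deterministic admissible rules give each its expected quota up to an absolute constant? Finally, Theorem 2 provides one equilibrium that uses plurality whenever the legal maps allow it. It remains open whether every equilibrium can be made to do so without weakening the guarantee.
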